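\documentclass[abstract=on,headings=small,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage[british]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\title{A short proof of the \(1/\sqrt{n}\) rate for the information in an
  additional observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Wiklund showed that, for certain non-parametric experiments, the deficiency of
  \(n\) independent observations with respect to \(n+1\) is of order
  \(1/\sqrt{n}\). Nearly all of the work lies in the lower bound. We give a
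  short, elementary proof of that bound, under the same hypotheses and with a
  slightly better constant. The statistician is asked for guesses about exactly
  \(n+1\) cells of the sample space, so that with \(n\) observations the last
  guess is blind, and the additional observation is used only to improve that
  guess. For densities bounded from below by a constant, a similar problem gives
  the exact value of the deficiency.
\end{abstract}

\section{Introduction}

The worth of one more observation depends on the question being asked. Its
largest worth, over all decision problems with loss between zero and one, is the
deficiency of \(n\) observations with respect to \(n+1\). This quantity was
studied by Le~Cam~\cite{LeCam}, and Helgeland~\cite{Helgeland} and
Mammen~\cite{Mammen} found it to be of order \(1/n\) under finite-dimensionality
conditions. Wiklund~\cite{Wiklund} proved an upper and a lower bound of order
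\(1/\sqrt{n}\) for non-parametric experiments. Both apply to the densities on
the unit interval that are bounded from below by a constant, a class too large
to be estimated uniformly in total variation distance.

The same quantity has been studied under the name of sample amplification by
Axelrod, Garg, Sharan and Valiant~\cite{AGSV}, and by these authors with
Han~\cite{AGHSV}. The latter paper obtains lower bounds for product models by
comparing Bayes risks for guessing many coordinates at
once~\cite[Section~5]{AGHSV}. In those models every observation bears on every
coordinate. In Wiklund's setting it bears on a single random one, and we know of
no proof of that lower bound other than the original.

The original proof rests on eight lemmas. It rewrites the repeated experiment as
a multinomial mixture of product experiments and asks for a guess about each of
\(2n\) cells of the sample space. The Bayes risks at both sample sizes are
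expressed as mixtures of Poisson-binomial tails. Their difference is expanded
cell by cell, averaged over two thresholds, and bounded using negative
association and two applications of Hoeffding's inequality.

We change the decision problem: the statistician chooses \(n+1\) cells and
guesses only about those. As \(n\) observations reach at most \(n\) cells, the
best procedure ends with a blind guess. A statistician with one more observation
can copy the first \(n\) guesses and do better on the last. The two procedures
then share a single score \(T\), and the comparison between them is a comparison
between two coins. The Bayes risk for \(n+1\) observations is never computed,
and no decomposition of experiments, Poisson-binomial identity, negative
association or exponential inequality is needed. All we must know about \(T\) is
that its variance is at most \(n/2\).

Several ideas are retained from~\cite{Wiklund}: the uniform prior on a
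hypercube, a loss that thresholds the number of correct guesses, the optimality
of guessing cell by cell, the gain from reaching an empty cell, and the choice
of a likely value as threshold. No result of that paper is assumed. Its upper
bound already has a short proof, which we include for completeness.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the
results. The upper bound is proved in Section~\ref{sec:upper} and the lower
bound in Section~\ref{sec:lower}. Section~\ref{sec:proofs} contains the proofs
of two short lemmas and of the exact formula, and Appendix~\ref{sec:basic}
verifies the three standard inequalities that we use.

\section{Notation and Terminology}
\label{sec:notation}

An experiment \(\mathcal{E} = (X, P_{\theta}; \theta \in \Theta)\) is a family
of probability measures on a measurable space \(X\), and
\(\mathcal{E}^{\otimes n}\) consists of \(n \geq 1\) independent observations
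from it. Total variation distance is \(\|P-Q\| = \sup_{D}|P(D)-Q(D)|\), and
\(\lambda\) is Lebesgue measure on \([0,1]\).

The deficiency \(\delta(\mathcal{E},\mathcal{F})\) is the infimum of those
\(\varepsilon \geq 0\) with the following property. For every finite action
space, every loss with values in \([0,1]\) and every randomised procedure in
\(\mathcal{F}\), some procedure in \(\mathcal{E}\) has risk at most
\(\varepsilon\) larger at every \(\theta\). These normalisations agree
with~\cite{Wiklund}. We abbreviate
\[
  \delta_{n} = \delta(\mathcal{E}^{\otimes n}, \mathcal{E}^{\otimes n+1}).
\]
When the loss takes only the values \(0\) and \(1\), incurring loss \(0\) is
called \emph{success}.

\section{Main results}
\label{sec:main}

Both definitions below are from~\cite{Wiklund}. The first describes a measure
whose samples are hard to detect among samples from \(P\).

\begin{definition}[\((C,s)\)-indistinguishability]
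  Let \(C \geq 1\) and \(s > 0\). A probability measure \(Q\) is
  \((C,s)\)-indistinguishable from \(P\) if \(dQ = g\,dP\) and, for independent
  \(\xi_{1}, \xi_{2}, \dotsc \sim P\), all \(k \geq 1\) and all \(t \geq 0\),
  \[
    \Prob\Bigl(\Bigl|\frac{1}{k}\sum_{i=1}^{k} g(\xi_{i}) - 1\Bigr| > t\Bigr)
    \leq Ce^{-skt^{2}}.
  \]
\end{definition}

\begin{theorem}\label{thm:upper}
  If a single measure \(Q\) is \((C,s)\)-indistinguishable from every
  \(P_{\theta}\), then
  \[
    \delta_{n} \leq \frac{C}{2}\sqrt{\frac{\pi}{4s}}\,\frac{1}{\sqrt{n+1}}.
  \]
\end{theorem}

This is Theorem~1 of~\cite{Wiklund}, with a factor \(1/2\) that is present in
the calculation there but not in the statement. The lower bound concerns
families that can be varied independently on many cells.

\begin{definition}[\((m,\alpha,\beta)\)-richness]\label{def:rich}
  The family \((P_{\theta})_{\theta \in \Theta}\) is \((m,\alpha,\beta)\)-rich
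  if it contains all the measures
  \[
    P_{v} = \sum_{j=1}^{m} p_{j}Q_{j,v_{j}}, \qquad v \in \{0,1\}^{m},
  \]
  for some measurable partition of \(X\) into cells \(X_{1}, \dotsc, X_{m}\),
  weights \(p_{j} \geq \beta/m\) with sum \(1\), and probability measures
  \(Q_{j,0}, Q_{j,1}\) concentrated on \(X_{j}\) with
  \(\|Q_{j,0}-Q_{j,1}\| \geq \alpha\).
\end{definition}

\begin{theorem}\label{thm:lower}
  If the family is \((m,\alpha,\beta)\)-rich, with \(m > n\) and
  \(\alpha, \beta > 0\), then
  \[
    \delta_{n} \geq \Bigl(1-\frac{n}{m}\Bigr)\frac{\alpha\beta}{8\sqrt{n+1}}.
  \]
\end{theorem}

For \(m = 2n\) the bound is \(\alpha\beta/(16\sqrt{n+1})\). This implies
Theorem~2 of~\cite{Wiklund}, which has \(12\sqrt{2} > 16\) in place of \(16\).

The principal example is, for a fixed \(r > 1\), the experiment
\begin{equation}\label{eq:example}
  \mathcal{E} = ([0,1], P_{f}; f \in \Theta), \qquad
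  \Theta = \Bigl\{ f \Bigm| f \geq 1/r,\ \int f\,d\lambda = 1 \Bigr\},
\end{equation}
where \(dP_{f} = f\,d\lambda\). The next statement contains Corollary~1
of~\cite{Wiklund}, whose constants are \((1-1/r)/(12\sqrt{2})\) and
\(r\sqrt{\pi/2}\).

\begin{corollary}\label{cor:main}
  The experiment in Equation~\eqref{eq:example} satisfies
  \[
    \frac{1-1/r}{8\sqrt{n+1}} \leq \delta_{n}
    \leq \frac{\sqrt{r-1}}{2\sqrt{n+1}}.
  \]
\end{corollary}

\begin{proof}
  Cut \([0,1]\) into \(m\) equal intervals and take \(p_{j} = 1/m\). Give
  \(Q_{j,0}\) the density \(m/r\) on the left half of the \(j\)th interval and
  \(m(2-1/r)\) on the right half, and let \(Q_{j,1}\) be its mirror image. This
  shows that the family is \((m, 1-1/r, 1)\)-rich. Apply Theorem~\ref{thm:lower}
  and let \(m \to \infty\).

  For the upper bound take \(Q = \lambda\). Under \(P_{f}\) the likelihood ratio
  \(1/f\) has mean \(1\) and variance \(\int f^{-1}d\lambda - 1 \leq r-1\). Now
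  apply the Cauchy--Schwarz inequality in Equation~\eqref{eq:insertion} below.
\end{proof}

In this example the deficiency can also be found exactly. We have not met the
formula in the literature, and none of the results above depends on it.

\begin{proposition}\label{prop:exact}
  With \(a = 1-1/r\), the experiment in Equation~\eqref{eq:example} satisfies
  \[
    \delta_{n} = a \max_{l} \Prob(\Bin(n,a) = l).
  \]
\end{proposition}

By Stirling's formula, \(\delta_{n}\) is thus asymptotic to
\(\sqrt{(r-1)/(2\pi n)}\).

\section{Proof of upper bound (Theorem~\ref{thm:upper})}
\label{sec:upper}

The argument is Wiklund's adaptation of a construction of
Helgeland~\cite{Helgeland}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Let \(K\) be the Markov kernel that inserts an independent draw from \(Q\)
  into the sample at a uniformly chosen one of the \(n+1\) possible positions.
  Whenever \(dQ = g_{\theta}\,dP_{\theta}\), the measure
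  \(KP_{\theta}^{\otimes n}\) has density
  \((n+1)^{-1}\sum_{i}g_{\theta}(x_{i})\) with respect to
  \(P_{\theta}^{\otimes n+1}\). By Equation~\eqref{eq:kernel}, with independent
  \(\xi_{i} \sim P_{\theta}\),
  \begin{equation}\label{eq:insertion}
    \delta_{n} \leq \frac{1}{2}\sup_{\theta}
    \Expect\Bigl|\frac{1}{n+1}\sum_{i=1}^{n+1} g_{\theta}(\xi_{i}) - 1\Bigr|.
  \end{equation}
  Integrating the assumed tail bound shows that each expectation is at most
  \[
    \int_{0}^{\infty} Ce^{-s(n+1)t^{2}}\,dt = C\sqrt{\frac{\pi}{4s(n+1)}}.
    \qedhere
  \]
\end{proof}

\section{Proof of lower bound (Theorem~\ref{thm:lower})}
\label{sec:lower}

In the notation of Definition~\ref{def:rich}, let
\(\tau = (\tau_{1}, \dotsc, \tau_{m})\) be independent fair bits and, given
\(\tau\), draw \(\xi_{1}, \dotsc, \xi_{n+1}\) independently from \(P_{\tau}\).
Let \(J_{i}\) be the index of the cell containing \(\xi_{i}\). These indices
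have law \((p_{j})\) and are independent of one another and of \(\tau\). Write
\[
  \xi = (\xi_{1}, \dotsc, \xi_{n}), \qquad J = (J_{1}, \dotsc, J_{n}), \qquad
  N_{j} = |\{ i \leq n \mid J_{i} = j \}|,
\]
and call cell \(j\) \emph{empty} if \(N_{j} = 0\).

Let \(\hat\tau_{j}\) be the more probable value of \(\tau_{j}\) given \(\xi\),
with ties resolved as \(0\), and let \(B_{j}\) be the indicator of
\(\hat\tau_{j} = \tau_{j}\). Each cell carries information about its own bit
only, which has the following consequences.

\begin{lemma}\label{lem:independent}
  \textup{(i)} Given \(\xi\), the bits \(\tau_{j}\) are independent, and those
  of empty cells are fair.

  \textup{(ii)} Given \(J\), the \(B_{j}\) are independent with means
  \(1/2 + e_{j}(N_{j})\), for functions \(e_{j}\) with values in \([0,1/2]\)
  and \(e_{j}(0) = 0\).
\end{lemma}

Form a set \(A\) of exactly \(n\) cells by taking all the non-empty ones and
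filling up with the lowest-numbered empty ones. It depends only on \(J\). The
\emph{score} is the number of correct guesses in these cells,
\[
  T = \sum_{j \in A} B_{j}.
\]

\begin{lemma}\label{lem:atom}
  There is an integer \(l\) with \(\Prob(T = l) \geq 1/(4\sqrt{n+1})\).
\end{lemma}

The lemmas come from Bayes' formula and Chebyshev's inequality, respectively;
the details are in Section~\ref{sec:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  With \(l\) as in Lemma~\ref{lem:atom}, consider the following problem.
  \begin{quote}
    Choose \(n+1\) distinct cells and guess the bit of each. Success means that
    more than \(l\) of the guesses are correct.
  \end{quote}

  \emph{With \(n\) observations.} Given \(\xi\), the guesses of any action are
  correct independently, by Lemma~\ref{lem:independent}(i). The chance of
  success is then a symmetric, non-decreasing function of their individual
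  chances. It is therefore optimal to guess \(\hat\tau_{j}\) in the \(n+1\)
  cells where \(\Prob(B_{j} = 1 \mid \xi)\) is largest. Outside \(A\) this
  probability has its least possible value, \(1/2\), so \(A\) together with any
  one further cell is an optimal choice.

  The score \(T\) is determined by \(\xi\) and the bits in \(A\), so the bits
  outside \(A\) remain fair given \((\xi, T)\). The last guess matters only when
  \(T = l\), and the best probability of success is thus
  \begin{equation}\label{eq:blind}
    \Prob(T > l) + \tfrac{1}{2}\Prob(T = l).
  \end{equation}

  \emph{With \(n+1\) observations.} Fix sets \(D_{j}\) with
  \(Q_{j,1}(D_{j}) - Q_{j,0}(D_{j}) \geq \alpha\), and keep the same \(n\)
  guesses on \(A\). If \(\xi_{n+1}\) falls in a cell \(j \notin A\), spend the
  last guess on that cell, guessing \(1\) exactly when \(\xi_{n+1} \in D_{j}\).
  Otherwise guess \(0\) in the first cell outside \(A\).

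  Since \(J_{n+1}\) is independent of \((\tau,\xi)\), the bits outside \(A\) are
  still fair given \((\xi, T, J_{n+1})\). In the first case the last guess is
  therefore correct with conditional probability
  \[
    \tfrac{1}{2}Q_{j,1}(D_{j}) + \tfrac{1}{2}\bigl(1 - Q_{j,0}(D_{j})\bigr)
    \geq \tfrac{1}{2} + \tfrac{\alpha}{2},
  \]
  and in the second with conditional probability \(1/2\). Given \((\xi,T)\), the
  first case has probability \(\sum_{j \notin A} p_{j} \geq \beta(1-n/m)\). This
  procedure thus succeeds with probability at least
  \begin{equation}\label{eq:informed}
    \Prob(T > l) + \Bigl(\frac{1}{2}
    + \frac{\alpha\beta}{2}\Bigl(1-\frac{n}{m}\Bigr)\Bigr)\Prob(T = l).
  \end{equation}

  By Equation~\eqref{eq:bayes}, the deficiency is at least the difference
  between \eqref{eq:informed} and \eqref{eq:blind}. Hence
  \[
    \delta_{n} \geq \frac{\alpha\beta}{2}\Bigl(1-\frac{n}{m}\Bigr)\Prob(T = l)
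    \geq \Bigl(1-\frac{n}{m}\Bigr)\frac{\alpha\beta}{8\sqrt{n+1}}. \qedhere
  \]
\end{proof}

\section{Remaining proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:independent}]
  Let \(q_{j,0}, q_{j,1}\) be the densities of \(Q_{j,0}, Q_{j,1}\) with respect
  to their sum. By Bayes' formula,
  \[
    \Prob(\tau = v \mid \xi) \propto
    \prod_{j=1}^{m}\ \prod_{i \leq n :\, J_{i} = j} q_{j,v_{j}}(\xi_{i}).
  \]
  This proves (i), and shows that \(B_{j}\) is a function of \(\tau_{j}\) and
  the \(N_{j}\) observations in cell \(j\). Given \(J\), these \(m\) groups of
  variables are independent, the \(j\)th consisting of a fair bit \(\tau_{j}\)
  and \(N_{j}\) independent draws from \(Q_{j,\tau_{j}}\). So the \(B_{j}\) are
  independent given \(J\), with means depending only on \(j\) and \(N_{j}\).
  Each mean is an average of \(\Prob(B_{j} = 1 \mid \xi)\), which lies in
  \([1/2,1]\) and equals \(1/2\) for an empty cell.
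\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:atom}]
  Given \(J\), the score is a sum of \(n\) independent indicators. As all cells
  outside \(A\) are empty, Lemma~\ref{lem:independent}(ii) gives
  \[
    \Var(T \mid J) \leq \frac{n}{4}, \qquad
    \Expect(T \mid J) = \frac{n}{2} + \sum_{j=1}^{m} e_{j}(N_{j}).
  \]
  Changing one \(J_{i}\) alters at most two terms of the sum, each by at most
  \(1/2\). Equation~\eqref{eq:differences} gives
  \(\Var(\Expect(T \mid J)) \leq n/4\), and so \(\Var(T) \leq n/2\).

  By Chebyshev's inequality, \(|T - \Expect T| < \sqrt{2n}\) with probability at
  least \(3/4\). This range contains at most \(\sqrt{8n} + 1 \leq 3\sqrt{n+1}\)
  integers, the last step being Cauchy--Schwarz. One of them therefore has
  probability at least \(1/(4\sqrt{n+1})\).
\end{proof}

The proofs of the two theorems and the corollary are now complete. For the exact
formula we again ask for \(n+1\) cells, but place the unknown part of the
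density on a sparse random set. Hiding the support in a random set is an idea
used for discrete distributions in~\cite{AGSV}.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
  Write \(b_{n}(k) = \Prob(\Bin(n,a) = k)\). The measures of the experiment are
  the mixtures \(P = (1-a)\lambda + aG\) in which \(G\) is a probability measure
  with a density.

  \emph{Upper bound.} Let \(R_{k}\) be the law of \(k\) draws from \(G\) and
  \(n+1-k\) draws from \(\lambda\), all independent, listed in uniformly random
  order. With \(K\) as in Section~\ref{sec:upper} for \(Q = \lambda\),
  \[
    P^{\otimes n+1} = \sum_{k} b_{n+1}(k)R_{k}, \qquad
    KP^{\otimes n} = \sum_{k} b_{n}(k)R_{k}.
  \]
  Now \(b_{n+1}(k) - b_{n}(k) = a(b_{n}(k-1) - b_{n}(k))\), and \(b_{n}\) is
  unimodal. By Equation~\eqref{eq:kernel},
  \[
    \delta_{n} \leq \frac{a}{2}\sum_{k}|b_{n}(k-1) - b_{n}(k)|
    = a\max_{l} b_{n}(l).
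  \]

  \emph{Lower bound.} Fix \(l \in \{0, \dotsc, n\}\) and an integer \(M > n\).
  Cut \([0,1]\) into \(M^{2}\) equal cells, let \(S\) be a uniformly random set
  of \(M\) cells, and let \(G\) be uniform on their union. The task is to name
  at most \(n+1\) distinct cells, of which more than \(l\) should belong to
  \(S\).

  With \(n+1\) observations, name the cells that contain them. This succeeds if
  more than \(l\) observations come from \(G\) and no two of these share a cell,
  which has probability at least \(\Prob(\Bin(n+1,a) > l) - \binom{n+1}{2}/M\).

  With \(n\) observations, reveal also which of them came from \(G\); this can
  only help. If those occupy \(d\) cells, the posterior of \(S\) is uniform over
  the \(M\)-sets containing them. Any other cell then belongs to \(S\) with
  probability \((M-d)/(M^{2}-d) \leq 1/M\). Unless more than \(l\) observations
  came from \(G\), success requires naming such a further cell of \(S\). So no
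  procedure succeeds with probability above \(\Prob(\Bin(n,a) > l) + (n+1)/M\).

  Using Equation~\eqref{eq:bayes} and letting \(M \to \infty\),
  \[
    \delta_{n} \geq \Prob(\Bin(n+1,a) > l) - \Prob(\Bin(n,a) > l)
    = a\,b_{n}(l). \qedhere
  \]
\end{proof}

\begin{thebibliography}{9}

\bibitem{AGHSV}
B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan and G.~Valiant.
On the statistical complexity of sample amplification.
arXiv:2201.04315. Section numbers refer to the version of January 2022.

\bibitem{AGSV}
B.~Axelrod, S.~Garg, V.~Sharan and G.~Valiant.
Sample amplification: increasing dataset size even when learning is impossible.
\emph{International Conference on Machine Learning}, 2020. arXiv:1904.12053.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{Helgeland}
J.~Helgeland.
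Additional observations and statistical information in the case of 1-parameter
exponential distributions.
\emph{Z. Wahrsch. Verw. Gebiete} 59 (1982), 77--100.

\bibitem{LeCam}
L.~Le~Cam.
On the information contained in additional observations.
\emph{Ann. Statist.} 2 (1974), 630--649.

\bibitem{Mammen}
E.~Mammen.
The statistical information contained in additional observations.
\emph{Ann. Statist.} 14 (1986), 665--678.

\bibitem{Wiklund}
T.~Wiklund.
Information in additional observations of a non-parametric experiment that is
not estimable. arXiv:2007.09691, 2020.

\end{thebibliography}

\appendix

\section{Basic facts}
\label{sec:basic}

Let \(K\) be a Markov kernel from samples of size \(n\) to samples of size
\(n+1\). Any procedure for \(n+1\) observations can be run on the output of
\(K\). For a loss in \([0,1]\) this changes the risk by at most the total
variation distance between the two inputs, so
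\begin{equation}\label{eq:kernel}
  \delta_{n} \leq \sup_{\theta}
  \|KP_{\theta}^{\otimes n} - P_{\theta}^{\otimes n+1}\|.
\end{equation}

Next, fix a finitely supported prior, a finite action space and a loss with
values in \(\{0,1\}\), taken to be \(0\) outside the support of the prior. Let
\(V_{k}\) be the best probability of success with \(k\) observations. Averaging
the inequality that defines the deficiency over the prior gives
\begin{equation}\label{eq:bayes}
  \delta_{n} \geq V_{n+1} - V_{n}.
\end{equation}

Finally, let \(J_{1}, \dotsc, J_{n}\) be independent with finitely many values,
and let \(H = h(J_{1}, \dotsc, J_{n})\), where changing one argument changes
\(h\) by at most \(1\). The bounded differences inequality for the variance
(see~\cite[Chapter~3]{BLM}) states that
\begin{equation}\label{eq:differences}
  \Var(H) \leq n/4.
\end{equation}
Indeed, \(H - \Expect H\) is the sum of the \(n\) uncorrelated increments
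\[
  \Expect(H \mid J_{1}, \dotsc, J_{i}) - \Expect(H \mid J_{1}, \dotsc, J_{i-1}).
\]
Given \(J_{1}, \dotsc, J_{i-1}\), the \(i\)th increment has mean zero and, by
independence, lies in an interval of length \(1\). Its second moment is
therefore at most \(1/4\).

\end{document}
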